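# A Direct Proof that Derivative Information Prunes a Pattern Search Poll to One Direction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Abramson, Audet and Dennis proved that, for every nonzero $v\in\mathbb R^n$, the set $\{-1,0,1\}^n$ contains a positive spanning set in which exactly one vector makes a nonnegative inner product with $v$. This is why a known nonzero gradient can reduce the POLL step of an unconstrained Generalized Pattern Search (GPS) to one function evaluation. Their proof uses the dual characterization of positive spanning sets and a case analysis on an arbitrary test vector. We replace it by two identities and two inequalities. The argument covers every surviving direction that they allow, and it gives an explicit spanning set of at most $2n$ vectors determined by that direction alone. We also give a short proof of their convergence theorem, which applies at limits of refining subsequences near which the objective is Lipschitz.

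**Key words:** Pattern search algorithm, positive spanning set, pruning, derivative information, nonsmooth optimization.

## 1 Introduction

The setting of this note is the problem

$$\min_{x\in X} f(x),$$

where $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ and $X$ is either $\mathbb R^n$ or a polyhedron. A GPS algorithm refines its mesh only after polling, without success, along a set of directions that positively spans $\mathbb R^n$. The cost of a poll therefore depends on how many of these directions must actually be tried.

Torczon [10] introduced the GPS class. Lewis and Torczon used the positive bases of Davis [6] to bring the number of polling directions down to $n+1$ [7], and they also treated linear constraints [8]. Audet and Dennis [2] analyzed the method with Clarke's calculus [3]. Abramson, Audet and Dennis [1] then proposed to skip, or *prune*, the directions known to be ascent directions. Custódio and Vicente [5] later used simplex gradients, computed from past function values, to guide the POLL step.

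The main theorem of [1] (Theorem 4.5 there) says that the directions can be chosen in $\mathbb D=\{-1,0,1\}^n$ so that only one of them, $\hat d$, survives pruning by a nonzero gradient. The only proof we know of is the original one. It relies on Davis's criterion: a set positively spans $\mathbb R^n$ if and only if every $b\ne0$ makes a positive inner product with one of its members. A suitable member is then found in each of three cases, according to whether $b^T\hat d$ vanishes and to the signs of the components of $b$.

We work instead from the definition of positive spanning. Each of the vectors $\pm e_i$ turns out to be either a pruned direction or a sum of $\hat d$ and pruned directions. No separation argument or test vector is needed, and no earlier result is invoked.

The ingredients have precedents. When $\hat d$ has no zero component, our set is the classical positive basis of $n+1$ vectors [6, 7], which is used for pruning in [1, Corollary 4.12]. Building a positive spanning set outward from a positively spanned subspace is a standard device, found for example in Reay [9]. The comparison of $|v_j|$ with $\|v\|_\infty$ also appears in the last case of the proof in [1]. What we add is the use of the vectors $\pm e_j-\hat d$ at the zero components of $\hat d$, which makes the spanning property visible at once.

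Sections 2 and 3 recall the terminology. Section 4 contains the new proof and its consequences for exact and approximate gradients. Section 5 treats the convergence theorem [1, Theorem 5.4], and Section 6 offers some closing remarks. A reader interested only in the main theorem needs just Section 2, Definitions 4.1 and 4.2, and Theorem 4.3. Numbered references to [1] follow its version of May 23, 2003.

**Notation.** We write $N=\{1,\dots,n\}$, and $e_i$ for the $i$th coordinate vector. We take $\operatorname{sign}(0)=0$ and apply $\operatorname{sign}$ to vectors componentwise. The tangent cone to $X$ at $x$ is $T_X(x)$, and $f'(x;d)$ is the one-sided directional derivative.

## 2 Positive spanning sets

**Definition 2.1** *A finite set $D\subset\mathbb R^n$ positively spans $\mathbb R^n$ if each vector of $\mathbb R^n$ is a linear combination of members of $D$ with nonnegative coefficients.*

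Two facts are immediate from the definition.

- **(F1)** If all the vectors $\pm e_i$, $i\in N$, are nonnegative combinations of members of $D$, then $D$ positively spans $\mathbb R^n$, and so does any finite set containing $D$.
- **(F2)** If $D$ positively spans $\mathbb R^n$ and $v\neq0$, then $v^Td>0$ for some $d\in D$. To see this, write $v$ as a nonnegative combination of members of $D$ and use $v^Tv>0$.

## 3 Pattern search with a pruned poll set

We recall only the features of the algorithm of [1] that are used below. A finite set of directions $D$ is fixed. Iteration $k$ starts with a point $x_k\in X$ at which $f$ is finite, a mesh size $\Delta_k>0$, and a positive spanning set $D_k\subseteq D$.

After an optional SEARCH step, the POLL step examines the points $x_k+\Delta_kd$ for $d\in D_k$, with one exception. A direction $d$ may be *pruned*, that is, skipped, when $f'(x_k;d)$ is known to exist and be positive. If $f$ is differentiable at $x_k$, this condition reads $\nabla f(x_k)^Td>0$. At each remaining poll point, $f$ is evaluated if the point lies in $X$, and the point is rejected otherwise.

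If a feasible point with a lower value is found, it becomes $x_{k+1}$. If none is found, $x_k$ is called a *mesh local optimizer*, the iterate is kept, and the mesh size is reduced.

## 4 Pruning to a single direction

The first definition measures how far a set of directions can be pruned. In applications, $v$ is the negative gradient.

**Definition 4.1** *For a positive spanning set $D$ and $v\ne0$, let $\rho(D,v)$ be the least value of $|\{d\in D':v^Td\ge0\}|$ over all positive spanning sets $D'\subseteq D$. Let $\rho(D)=\max_{v\ne0}\rho(D,v)$.*

**Definition 4.2** *A vector $\hat d\in\mathbb D$ is admissible for a nonzero $v\in\mathbb R^n$ if, for all $i\in N$,*

$$\hat d_i\ne0\ \Longrightarrow\ \hat d_i=\operatorname{sign}(v_i),\tag{1}$$

$$|v_i|=\|v\|_\infty\ \Longrightarrow\ \hat d_i\ne0.\tag{2}$$

Together, (1) and (2) are equivalent to properties (6)–(8) of [1]. The vector $\operatorname{sign}(v)$ is always admissible.

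### 4.1 Pruning with the exact gradient

As in [1], put $\mathbb A(v)=\{d\in\mathbb D:v^Td<0\}$. For a nonzero $\hat d\in\mathbb D$ with support $S=\{i\in N:\hat d_i\neq0\}$, define

$$\mathbb B(\hat d)=\{\hat d\}\ \cup\ \{-\hat d_ie_i: i\in S\}\ \cup\ \{\pm e_j-\hat d: j\notin S\}.$$

This is a subset of $\mathbb D$, because $\hat d_j=0$ for $j\notin S$. It has $2n+1-|S|\le2n$ members.

**Theorem 4.3** *Let $\hat d$ be admissible for $v\ne0$. Then $\mathbb B(\hat d)$ and $\{\hat d\}\cup\mathbb A(v)$ both positively span $\mathbb R^n$, and in each of them $\hat d$ is the only vector making a nonnegative inner product with $v$. In particular, $\rho(\mathbb D)=1$.*

**Proof.** For $i\in S$ and $j\notin S$,

$$\hat d_ie_i=\hat d+\sum_{\ell\in S\setminus\{i\}}(-\hat d_\ell e_\ell),\qquad \pm e_j=\hat d+(\pm e_j-\hat d).$$

Since $-\hat d_ie_i$ is itself in $\mathbb B(\hat d)$, this set generates every signed coordinate vector, and so it positively spans $\mathbb R^n$.

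By (1) and (2), $v^T\hat d=\sum_{\ell\in S}|v_\ell|\ge\|v\|_\infty$, and $|v_j|<\|v\|_\infty$ for $j\notin S$. Hence, for $i\in S$ and $j\notin S$,

$$v^T(-\hat d_ie_i)=-|v_i|<0,\qquad v^T(\pm e_j-\hat d)\le|v_j|-\|v\|_\infty<0 .$$

Thus $\mathbb B(\hat d)\subseteq\{\hat d\}\cup\mathbb A(v)$, which proves the first sentence. Taking $\hat d=\operatorname{sign}(v)$ gives $\rho(\mathbb D,v)\le1$ for every $v\neq0$, and (F2) gives equality. ∎

**Example 4.4** *The vector $\hat d=(1,-1,0)^T$ is admissible for $v=(3,-1,2)^T$. The members of $\mathbb B(\hat d)$ are the columns of*

$$\begin{bmatrix}1&-1&0&-1&-1\\-1&0&1&1&1\\0&0&0&1&-1\end{bmatrix},$$

*and their inner products with $v$ are $4,-3,-1,-2,-6$.*

The consequence for the algorithm, which contains [1, Theorem 4.6], is as follows.

**Corollary 4.5** *Let $D=\mathbb D$, and suppose that $f$ is differentiable at $x_k$ with known gradient $\nabla f(x_k)\ne0$. Let $\hat d$ be admissible for $v=-\nabla f(x_k)$, and take $D_k=\mathbb B(\hat d)$ or $D_k=\{\hat d\}\cup\mathbb A(v)$. Then the POLL step needs at most one evaluation of $f$.*

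**Proof.** By Theorem 4.3, $D_k$ positively spans $\mathbb R^n$, and every $d\in D_k\setminus\{\hat d\}$ satisfies $\nabla f(x_k)^Td>0$ and can be pruned. ∎

Three particular choices of $\hat d$ are proposed in [1, Proposition 4.4]. For completeness, we check that they are admissible.

**Proposition 4.6** *For $v\ne0$, the following are admissible: the vector $\operatorname{sign}(v)$; the vector obtained from it by zeroing the components with $|v_i|<\|v\|_\infty$; and any maximizer of $v^Td/\|d\|_2$ over $\mathbb D\setminus\{0\}$.*

**Proof.** Only the last needs an argument. Let $d$ be a maximizer with $s$ nonzero components, and put $a=v^Td>0$, so that the maximum is $a/\sqrt s$.

If (1) fails at $i$, then $d_iv_i\le0$, which forces $s\ge2$. Zeroing $d_i$ then gives a quotient of at least $a/\sqrt{s-1}$. If (2) fails at $i$, then $|v_i|\ge a/s$, and setting $d_i=\operatorname{sign}(v_i)$ gives a quotient of at least $a\sqrt{s+1}/s$. Both values exceed $a/\sqrt s$, a contradiction. ∎

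### 4.2 Pruning with an approximate gradient

The next definition is taken from [1, Definition 4.7].

**Definition 4.7** *For $g\neq0$ and $\epsilon\ge0$, let $J=\{i\in N:|g_i|+\epsilon\ge\|g\|_\infty\}$. Call $g$ an $\epsilon$-approximation to the large components of $w\ne0$ if $J$ contains every $i$ with $|w_i|=\|w\|_\infty$, and $\operatorname{sign}(g_i)=\operatorname{sign}(w_i)$ for all $i\in J$.*

The following statement contains [1, Theorem 4.10], with the surviving direction oriented for descent.

**Corollary 4.8** *Suppose that $f$ is differentiable at $x_k$ and that $g$ is an $\epsilon$-approximation to the large components of $\nabla f(x_k)\ne0$. Put $\hat d=-\sum_{i\in J}\operatorname{sign}(g_i)e_i$. Then $\mathbb B(\hat d)$ and $\{\hat d\}\cup\mathbb A(-\nabla f(x_k))$ positively span $\mathbb R^n$, and all their members other than $\hat d$ are ascent directions at $x_k$.*

**Proof.** For $v=-\nabla f(x_k)$, the two requirements of Definition 4.7 give (1) and (2). Apply Theorem 4.3. ∎

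The set $\mathbb A(-\nabla f(x_k))$ depends on the unknown gradient, whereas $\mathbb B(\hat d)$ can be written down from $g$ and $\epsilon$.

## 5 Convergence results

A *refining subsequence* is a subsequence $\{x_k\}_{k\in K}$ of mesh local optimizers along which $\Delta_k\to0$. Assumptions A1–A3 of [1] and the GPS mesh rules serve to guarantee that a convergent one exists. The results below concern any such subsequence and make no further use of those assumptions.

For $f$ Lipschitz near $\hat x$, Clarke's generalized directional derivative [3] is

$$f^\circ(\hat x;d)=\limsup_{y\to\hat x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}.\tag{3}$$

The proof of [1, Theorem 5.4] distinguishes whether the gradient is used finitely or infinitely often. That distinction disappears once the step length in (3) is allowed to be smaller than $\Delta_k$. The rest of the argument is that of Audet and Dennis [2].

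**Theorem 5.1** *Let a refining subsequence $\{x_k\}_{k\in K}$ converge to $\hat x$, and let $f$ be Lipschitz near $\hat x$. Let $d\in D$ be such that, for infinitely many $k\in K$, either $f$ was evaluated at the poll point $x_k+\Delta_kd$ or $d$ was pruned. Then $f^\circ(\hat x;d)\ge0$.*

**Proof.** For each such $k$ there is a $t_k\in(0,\Delta_k]$ with $f(x_k+t_kd)\ge f(x_k)$. Indeed, $t_k=\Delta_k$ works if the poll point was evaluated, since the poll failed. Any small enough $t_k$ works if $d$ was pruned, since $f'(x_k;d)>0$. As $x_k\to\hat x$ and $t_k\to0$ along these indices, the upper limit in (3) is nonnegative. ∎

The stationarity results [1, Theorems 5.5 and 5.6] follow in the usual way [2, 8]. Recall that if $f$ is strictly differentiable at $\hat x$, then the quotient in (3) converges to $\nabla f(\hat x)^Td$ for every $d$.

**Corollary 5.2** *Let a refining subsequence $\{x_k\}_{k\in K}$ converge to $\hat x$, and let $f$ be Lipschitz near $\hat x$ and strictly differentiable at $\hat x$. Suppose that, for all large $k\in K$, some subset of $D_k$ generates the cone $T_X(\hat x)$. Then $\nabla f(\hat x)^Tw\ge0$ for all $w\in T_X(\hat x)$. In particular, $\nabla f(\hat x)=0$ if $\hat x$ is interior to $X$.*

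**Proof.** Since $D$ is finite, a single generating set $G$ of $T_X(\hat x)$ lies in $D_k$ for infinitely many $k\in K$. Let $d\in G$. A step along $d$ preserves every constraint that is active at $\hat x$, and the other constraints hold strictly near $\hat x$. Hence $x_k+\Delta_kd\in X$ for large $k\in K$, and Theorem 5.1 gives $\nabla f(\hat x)^Td\ge0$. Nonnegative combinations extend this inequality to all of $T_X(\hat x)$. ∎

The hypothesis on $D_k$ is automatic when $\hat x$ is interior to $X$. On the boundary, it follows from the conformity condition of [1, Definition 3.1]. Meeting that condition may require adding tangent cone generators to the sets of Section 4, so a single evaluation is not claimed to suffice near a constraint.

## 6 Discussion

The proof of Theorem 4.3 separates the two things to be shown. The set $\mathbb B(\hat d)$ positively spans $\mathbb R^n$ for every nonzero $\hat d\in\mathbb D$, regardless of $v$. The vector $v$ enters only in deciding which members are pruned. At most $2n$ directions are involved, while $\{\hat d\}\cup\mathbb A(v)$ has $(3^n+1)/2$ members for generic $v$.

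The proof also shows that admissibility is more than is needed. The inner products computed there are all negative exactly when

$$\hat d_iv_i>0\quad(i\in S)\qquad\text{and}\qquad|v_j|<v^T\hat d\quad(j\notin S).$$

The conclusions of Theorem 4.3 therefore hold for every nonzero $\hat d\in\mathbb D$ with these two properties. For instance, $v=(4,3,2)^T$ and $\hat d=(0,1,1)^T$ satisfy them but violate (2). An approximate gradient may thus miss the largest component altogether, provided that the components it retains have the correct signs and together outweigh each one it omits.
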